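# A Note on Generic Existence in ℓ⁰ Minimization: The Sharp Smoothing Threshold for Daubechies Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares problems with an $\ell^0$ penalty on wavelet coefficients are considered for operators which map $H^{-s}(\mathbb R^d)$ isomorphically onto a closed subspace of a Hilbert space of data. For the tensor product Daubechies basis with $m$ vanishing moments, the data for which a minimizer exists for every penalty parameter form a residual set if $s\le m+d/2+2$, and a nowhere dense set otherwise. The first assertion holds for all compactly supported orthonormal tensor product wavelets. Applications to deconvolution and to the control of beams and plates are given.

## 1 Introduction

A penalty which counts the nonzero coefficients of a sequence gives no control of their size. Existence of a minimizer for a least squares problem with such a penalty must therefore come from the operator. Closed range and a finite-dimensional nullspace suffice, but the smoothing operators of inverse problems and optimal control do not have closed range. For these operators, a minimizing sequence of wavelet sums may concentrate into derivatives of Dirac measures. One may hope that this affects only exceptional data, so that a small change of the data restores a minimizer.

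This note determines how far that is true for Daubechies wavelets with $m$ vanishing moments on $\mathbb R^d$ and operators which smooth by exactly $s$ derivatives. Up to and including $s=m+d/2+2$, the problem is solvable for generic data, in the sense of Baire, and for all penalty parameters at once. Beyond this value, the data with this property are nowhere dense, and for each parameter there is an open set of data without a minimizer. Apart from $s$, no feature of the operator enters.

## 2 The Threshold Result and Applications

Let $\varphi$ and $\psi$ be the real, compactly supported scaling function and wavelet of an orthonormal multiresolution analysis of $L^2(\mathbb R)$, with $\int\varphi=1$. Let $m\ge1$ be the least integer with $\int y^m\psi\,dy\ne0$. For $\tau\in\{0,1\}^d$, denote by $\psi^\tau$ the tensor product whose $i$th factor is $\psi$ if $\tau_i=1$, and $\varphi$ otherwise. The orthonormal basis $\{\psi_\lambda\}$ of $L^2(\mathbb R^d)$ consists of the integer translates of $\psi^0$ and of the wavelets $2^{jd/2}\psi^\tau(2^j\cdot-p)$ of *type* $\tau\neq0$, where $j\ge0$ and $p\in\mathbb Z^d$.

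Let $Y$ be a real Hilbert space, let $s>0$, and let $K:H^{-s}(\mathbb R^d)\to Y$ be linear with

$$c\,|u|_{H^{-s}}\le |Ku|_Y\le C\,|u|_{H^{-s}}\quad\text{for all }u, \tag{1}$$

where $c>0$. The problem under study is

$$\min_{x\in\ell^2}\ G(x)=\frac12|Ax-b|_Y^2+\beta|x|_0,\qquad Ax=K\sum_\lambda x_\lambda\psi_\lambda. \tag{P}$$

Here $b\in Y$, $\beta>0$, and $|x|_0$ is the number of nonzero entries of $x$. We set

$$\mathcal E=\{b\in Y:\ (P)\text{ has a solution for every }\beta>0\}.$$

Ito and Kunisch [1, Example 2.1] proved that $\ell^0$ problems are solvable if $A$ has closed range and a finite-dimensional nullspace. They use a recession condition related to that of [2]. Its compactness part, (iiia) in [1, Theorem 2.1], fails for (P) for every $s>0$, since $K\psi_\lambda\to0$ as $j\to\infty$. Lorenz [3] solved the diagonal case and gave an example of nonexistence in which the columns are dense in the unit sphere. He also observed that an accumulation point of the columns can serve as a datum without a minimizer. Grasmair [4] characterized well-posedness of $\ell^0$ regularization by conditions akin to the restricted isometry property. Existence for all data is obtained in [5] when $|Ax|$ is equivalent to an $\ell^a$ norm, and in [6] after a convex penalty is added.

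Assumption (1) is the usual definition of a finitely smoothing operator; see [7]. There it is combined with enough smoothness of the wavelets to make $|Ax|$ equivalent to a weighted $\ell^2$ norm. In that case, [1] applies after rescaling. No such equivalence holds for $s>m+d/2$, where the sets of $k$-term sums are not closed in $H^{-s}$. For the same reason, Stechkin's theorem on generic existence of nearest points in closed sets [8] does not give solutions of (P). The sets on which best $k$-term approximations from a biorthogonal system exist are studied in [9]. Open sets of data without a best approximation are known for low-rank tensors [10]. We know of no earlier result which locates the transition between generic existence and stable nonexistence for (P).

One more number is needed. The function $\psi$ is a multiple of $\theta^{(m)}$ for a compactly supported $\theta$ with $\int\theta=1$. Form $\theta^\tau$ like $\psi^\tau$, with $\theta$ in place of $\psi$. With $e_1,\dots,e_d$ the unit vectors, put

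$$\bar y=\int y\,\theta^{e_1}(y)\,dy,\qquad \mu_\alpha=\int(y-\bar y)^\alpha\,\theta^{e_1}(y)\,dy,\qquad q=\min\{|\alpha|\ge2:\ \mu_\alpha\ne0\}.$$

The number $q$ is finite, since otherwise the Fourier transform of $\theta^{e_1}$ would have constant modulus. For Daubechies wavelets $q=2$, as shown in Corollary 2.1.

**Theorem 2.1** (Generic existence and stable nonexistence) *Let the basis be as above, and let $K$ satisfy (1).*

(i) *If $s\le m+d/2+2$, then $\mathcal E$ contains a dense $G_\delta$ subset of $Y$. For each fixed $\beta$, (P) has a solution for all $b$ in an open dense set.*

(ii) *If $s>m+d/2+q$, then for each $\beta_0>0$ there is an open dense set of data $b$ such that (P) has no solution for some $\beta=\beta(b)\in\,]0,\beta_0[$. In particular, $\mathcal E$ is nowhere dense. For each fixed $\beta$, there is a nonempty open set of data for which (P) has no solution.*

We begin with a reformulation. Let $H=H^{-s}(\mathbb R^d)$ carry the equivalent inner product $(u,z)=(Ku,Kz)_Y$, with norm $\|\cdot\|$. Write $b=Kg+b'$ with $b'\perp R(K)$. The part $b'$ adds only a constant to $G$, and the map $b\mapsto g$ is continuous, open and onto. Thus we may take $b=Kg$ and regard $g\in H$ as the datum.

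Let $\Sigma_k$ be the set of linear combinations of at most $k$ basis functions, and let $D_k(g)=\operatorname{dist}(g,\Sigma_k)$. Then

$$\inf G=\min_{k\ge0}\Big(\frac12D_k(g)^2+\beta k\Big). \tag{2}$$

Problem (P) is solvable iff $g$ has a nearest point in $\Sigma_k$ for some minimizing index $k$. Every minimizing index satisfies $k\le\|g\|^2/(2\beta)$.

We write $V_S=\operatorname{span}\{\psi_\lambda:\lambda\in S\}$, use $\langle\cdot,\cdot\rangle$ for the distributional pairing, and define $\delta_t^\alpha$ by $\langle\delta_t^\alpha,f\rangle=\partial^\alpha f(t)$. The Fourier transform shows that the elements of $H$ supported at $t$ are exactly the combinations of the $\delta_t^\alpha$ with $|\alpha|<s-d/2$. It also shows that $t\mapsto\delta_t^\alpha\in H$ is of class $C^i$ if $|\alpha|+i<s-d/2$.

By integration by parts, the wavelet with index $\lambda=(\tau,j,p)$ is a nonzero multiple of the distribution

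$$\gamma_\lambda=\int\theta^\tau(y)\,\delta^{m\tau}_{2^{-j}(p+y)}\,dy. \tag{3}$$

Hence it annihilates every polynomial $P$ with $\partial^{m\tau}P=0$. If $m|\tau|<s-d/2$, then $\gamma_\lambda\to\delta_t^{m\tau}$ in $H$ as its support shrinks to $t$.

The first lemma is an elementary concentration argument; compare the wavelet decompositions in [11].

**Lemma 2.1** *Let $z_n\rightharpoonup u$ in $H$. Suppose that each $z_n$ is a sum of at most $k$ terms, which are multiples of distinct basis functions or distributions supported at single points. Along a subsequence, there are finite sets $S$ and $T\subset\mathbb R^d$ such that the terms can be grouped as*

$$z_n=v_n+\sum_{t\in T}w_{n,t}+w_{n,\infty}.$$

*Here $v_n$ consists of one term for each index in $S$, the supports of the terms of $w_{n,t}$ shrink to $t$, and those of $w_{n,\infty}$ leave every compact set. Moreover, $v_n\to v\in V_S$, each $w_{n,t}$ converges in distributions to some $w_t\in H$ supported at $t$, and $u=v+\sum_tw_t$.*

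*Proof* Number the terms. Along a subsequence, each term has a constant basis index, or its support shrinks to a point, or its support leaves every compact set. This defines $S$, $T$ and the grouping. Since $T$ has measure zero, the $\psi_\lambda$, $\lambda\in S$, are linearly independent on $\mathbb R^d\setminus T$. Hence there are

$$\eta_\lambda\in C_c^\infty(\mathbb R^d\setminus T),\quad\lambda\in S,\quad\text{biorthogonal to }\{\psi_\lambda\}_{\lambda\in S}. \tag{4}$$

Testing $z_n$ with these functions shows that $v_n$ converges. Multiplication of $z_n-v_n$ by cutoff functions gives the remaining assertions. □

Suppose now that $s\le m+d/2+2$. A *block* of type $\tau$ at $t$ is an element of $H$ of one of the following two kinds:

- $a\,\delta_t^{m\tau}$, where $\tau\ne0$ and $m|\tau|<s-d/2$. Its *cost* is 1.
- $a\,\delta_t^{m\tau}+\sum_{i=1}^d a_i'\,\delta_t^{m\tau+e_i}$, where $|\tau|=1$ and $m+1<s-d/2$. Its cost is 2.

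A multiple of a basis function has cost 1. Let $M_k$ consist of all sums of such multiples and of blocks with total cost at most $k$. Each $u\in M_k$ has a unique representation

$$u=\sum_{\lambda\in S}x_\lambda\psi_\lambda+\sum_{t\in T}\sum_{\alpha\in I_t}a_{t,\alpha}\delta_t^\alpha \tag{5}$$

with nonzero coefficients and nonempty sets $I_t$. Put $N(u)=(|S|,|T|,\sum_t|I_t|)$, and order these triples lexicographically. On $M_k$, the function $N$ takes finitely many values.

**Lemma 2.2** *Let $s\le m+d/2+2$.*

(a) *$M_k$ is the closure of $\Sigma_k$, and it is weakly sequentially closed.*

(b) *Let $z_n\to u$ in $M_k$, with $u$ as in (5). Then $N(z_n)\ge N(u)$ for large $n$. If $N(z_n)=N(u)$ for all $n$, then for large $n$*

$$z_n=v_n+\sum_{t\in T}\sum_{\alpha\in I_t}a_{n,t,\alpha}\,\delta^\alpha_{t+y_{n,t}}, \tag{6}$$

*where $v_n\to\sum_{\lambda\in S}x_\lambda\psi_\lambda$ in $V_S$, $a_{n,t,\alpha}\to a_{t,\alpha}$ and $y_{n,t}\to0$.*

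*Proof* (a) By (3), a block of cost 1 is a limit of multiples of single wavelets. A block of cost 2 is the limit of $a\delta_t^{m\tau}+h^{-1}(\delta_{t+ha'}^{m\tau}-\delta_t^{m\tau})$ as $h\to0$. Thus $M_k\subset\overline{\Sigma_k}$. The approximating wavelets have the type of the block, and their supports shrink to its location.

It remains to show that weak limits of sequences in $\Sigma_k$ belong to $M_k$. Consider a group $w_{n,t}$ from Lemma 2.1, and use coordinates centered at $t$. We may assume that it contains a fixed number $k_\tau$ of wavelets of each type $\tau$. Its limit is $\sum c_\alpha\delta_0^\alpha$, where $|\alpha|<s-d/2$, so that $|\alpha|\le m+1$, and

$$\alpha!\,c_\alpha=\lim_n\langle w_{n,t},y^\alpha\rangle .$$

If $c_\alpha\ne0$, then the contribution of some type $\tau$ to the right side does not tend to zero. This requires $k_\tau\ge1$ and $\alpha\ge m\tau$ componentwise. Hence either $\alpha=m\tau$, or $|\tau|=1$ and $\alpha=m\tau+e_i$.

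In the second case, $k_\tau\ge2$. Indeed, all other types annihilate $y^{m\tau}$. A single term $a_n\gamma_{\lambda_n}$ of type $\tau$ would therefore have convergent coefficients $a_n$, whereas $\langle\gamma_{\lambda_n},y^{m\tau+e_i}\rangle\to0$. Consequently, the limit of the group is a sum of blocks of total cost at most $\sum_\tau k_\tau$.

(b) It suffices to argue along subsequences. Let $S_n,T_n$ be the sets in (5) for $z_n$. Lemma 2.1 and the uniqueness of (5) give $S\subset S_n$ for large $n$. If $S_n=S$, then the parts in $V_S$ converge, and so do the finitely supported parts. Each neighborhood of a point of $T$ then meets $T_n$ eventually, so $|T_n|\ge|T|$.

If also $|T_n|=|T|$, then exactly one point $t+y_{n,t}$ of $T_n$ tends to each $t\in T$. Testing with a cutoff function times $(y-t-y_{n,t})^\alpha$ shows that all coefficients at this point converge to those at $t$. Its index set therefore contains $I_t$ for large $n$. This proves both assertions. □

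The next lemma provides the perturbations of the data. Let $Q\ne0$ be a real homogeneous polynomial of degree $l$, and assume

$$\nu:=s-l-d/2\in\,]0,2].$$

For $|y|\le1/2$, define

$$\varrho_\nu(y)=\begin{cases}|y|^\nu,&\nu<1,\\ |y|\,\big|\log|y|\big|^{1/2},&\nu=1,\\ |y|,&\nu>1.\end{cases}$$

The integral of $Q(\xi)^2(1-\cos y\cdot\xi)$ over $1<|\xi|<2$ is comparable to $\min(1,|y|^2)$. This is because it is positive for $y\ne0$, has a positive definite Hessian at $0$, and has a positive limit at infinity. A dyadic decomposition in frequency thus gives, for $|y|\le1/2$,

$$\|Q(\partial)(\delta_{t+y}-\delta_t)\|^2\asymp\sum_{j\ge0}4^{-j\nu}\min(1,4^j|y|^2)\asymp\varrho_\nu(y)^2. \tag{7}$$

For $f\in H^s_{\rm loc}$, let $Jf$ be the Taylor polynomial at $0$ formed by the terms of degree less than $s-d/2$. It depends continuously on $f$. Its degree is at most $l$ if $\nu\le1$, and at most $l+1$ if $\nu>1$. If $Q(\partial)f$ has a local maximum at $0$, then in both cases

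$$Q(\partial)Jf\equiv Q(\partial)f(0). \tag{8}$$

**Lemma 2.3** (a) *There exists $\Phi\in H^s_{\rm loc}(\mathbb R^d)$ with $J\Phi=0$, $Q(\partial)\Phi\le0$, and $Q(\partial)\Phi(y)/\varrho_\nu(y)^2\to-\infty$ as $y\to0$.*

(b) *Let $f\in H^s_{\rm loc}(\mathbb R^d)$ satisfy $Jf=0$ and $Q(\partial)f(y)<0$ for $0<|y|\le2R$. Let $B=\{|y|<R\}$. For every $\epsilon>0$, $f$ belongs to the closure in $H^s(B)$ of*

$$C_\epsilon=\{\tilde f\in H^s(B):\ \tilde f=0\text{ near }0,\quad Q(\partial)\tilde f(y)\le\epsilon|y|^2\text{ in }B\}.$$

*Proof* We shall use the scaling inequality

$$|F(\cdot/h)|_{H^s}\le h^{-l-\nu}|F|_{H^s},\qquad0<h\le1. \tag{9}$$

Choose a nonzero radial function $\chi\ge0$ in $C_c^\infty(\{1<|\xi|<2\})$, and set

$$\Gamma(y)=(-1)^lQ(\partial)\int\chi(\xi)\cos(y\cdot\xi)\,d\xi,\qquad\Gamma_0=\Gamma-J\Gamma.$$

The Schwartz function $\Gamma$ has parity $(-1)^l$. Hence $J\Gamma$ has degree at most $l$, and $\Gamma_0=O(|y|^{l+2})$ at $0$. Furthermore,

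$$-Q(\partial)\Gamma_0(y)=\int\chi(\xi)Q(\xi)^2(1-\cos y\cdot\xi)\,d\xi\ge c\min(1,|y|^2). \tag{10}$$

(a) The terms of the series $\Phi_0=\sum_{j\ge1}j^{-1}2^{-j(l+\nu)}\Gamma(2^j\cdot)$ have disjoint spectra, and their $H^s$ norms are $O(1/j)$ by (9). So the series converges in $H^s$. For $\Phi=\Phi_0-J\Phi_0$, (10) yields

$$-Q(\partial)\Phi(y)\ge c\,|y|^2\sum_{j\ge1,\ 2^j|y|\le1}\frac{2^{j(2-\nu)}}{j}\qquad(y\ne0).$$

Since $\nu\le2$, the sum tends to infinity as $y\to0$. This settles the case $\nu>1$. For $\nu\le1$, the last term of the sum gives the lower bound $c|y|^\nu/|\log|y||$, whose quotient by $\varrho_\nu(y)^2$ also tends to infinity.

(b) The set $\overline{C_\epsilon}$ is closed and convex, hence weakly closed. Fix $\zeta\in C_c^\infty(\{|y|<2\})$ with $0\le\zeta\le1$ and $\zeta=1$ for $|y|\le1$. We treat two classes of smooth functions before turning to the given one.

First, let $f$ be smooth, with $f=O(|y|^{l+2})$ and $Q(\partial)f\le0$ in $B$. The functions $h^{-l-2}\zeta f(h\,\cdot)$, $0<h\le1$, are bounded in $H^s$. By (9), $|\zeta(\cdot/h)f|_{H^s}\le Ch^{2-\nu}\le C$. Since $\zeta(\cdot/h)f\to0$ in $L^2$ as $h\to0$, it tends to zero weakly in $H^s$. For the logarithmic cutoff functions $\zeta_n=\frac1n\sum_{j=1}^n\zeta(2^j\cdot)$, it follows that $(1-\zeta_n)f\rightharpoonup f$. As $|\partial^\alpha\zeta_n(y)|\le C_\alpha n^{-1}|y|^{-|\alpha|}$ for $\alpha\ne0$, the Leibniz rule gives

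$$Q(\partial)\big((1-\zeta_n)f\big)\le(1-\zeta_n)Q(\partial)f+\frac Cn|y|^2\le\frac Cn|y|^2\quad\text{in }B.$$

Thus $f\in\overline{C_\epsilon}$.

Next, let $f$ be smooth, with $Jf=0$ and $Q(\partial)f\le0$ in $B$. For $\nu>1$, this is the first case. For $\nu\le1$, let $P$ be the homogeneous Taylor term of $f$ of degree $l+1$. Since $Q(\partial)f$ has a maximum at $0$, we have $Q(\partial)P=0$. Therefore $Q(\partial)(\zeta P)$ is supported in $1\le|y|\le2$. By (10), for a large constant $L$,

$$\Psi=L\Gamma_0-\zeta P\quad\text{satisfies}\quad Q(\partial)\Psi\le0.$$

With $\Psi_h=h^{l+1}\Psi(\cdot/h)$, the function $f+\Psi_h$ falls under the first case. Now $\Psi$ is the sum of a Schwartz function and a polynomial of degree at most $l$. Hence $\Psi_h\to0$ uniformly on $B$, and $\Psi_h$ is bounded in $H^s(B)$ by (9) and $\nu\le1$. So $f+\Psi_h\rightharpoonup f$, and $f\in\overline{C_\epsilon}$.

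Finally, let $f$ be as in the statement, and let $f_n$ be a sequence of mollifications converging to it. Let $y_n$ maximize $Q(\partial)f_n$ over $|y|\le2R$. On this ball, $Q(\partial)f_n$ converges uniformly to $Q(\partial)f$, whose only maximum point is $0$. Thus $y_n\to0$. Put $\tilde f_n=f_n(\cdot+y_n)$. By (8), $\tilde f_n-J\tilde f_n$ falls under the second case for large $n$, and it converges to $f$ in $H^s(B)$. □

*Proof of Theorem 2.1* (i) Fix $k$. By Lemma 2.2(a), every $g\in H$ has a nonempty set $\Pi(g)$ of nearest points in $M_k$. If $g_n\to g$ and $z_n\in\Pi(g_n)$, then a subsequence of $\{z_n\}$ converges weakly to an element of $\Pi(g)$. The convergence is strong, since $\|g_n-z_n\|\to D_k(g)$.

Let $O_k$ be the set of all $g$ such that every element of $\Pi(g)$ has $|S|=k$ in (5). Such elements lie in $\Sigma_k$. The preceding observation and Lemma 2.2(b) show that $O_k$ is open. We shall prove that it is dense. Both claims of (i) then follow from (2): every $g\in\bigcap_kO_k$ admits a solution for all $\beta$, and for fixed $\beta$ only finitely many $k$ matter on each ball.

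*Step 1: Choice of a nearest point.* Let $U\subset H$ be open and nonempty. Choose $g\in U$ and $u\in\Pi(g)$ such that $N(u)$ is maximal among all these pairs, and write $u$ as in (5). We use the standard device of moving $g$ towards $u$; see [8]. After replacing $g$ by $u+(1-2\kappa)(g-u)\in U$, with $\kappa>0$ small, we have

$$(g-u,z-u)\le\Big(\frac12-\kappa\Big)\|z-u\|^2\quad\text{for all }z\in M_k. \tag{11}$$

In particular, $\Pi(g)=\{u\}$.

Suppose that $T=\emptyset$. If $|S|<k$, then $g-u$ is orthogonal to all basis functions, so $g=u$. For $\lambda\notin S$ and small $\epsilon\neq0$, the datum $u+\epsilon\psi_\lambda\in U\cap M_k$ then contradicts maximality. Hence $|S|=k$ and $g\in O_k\cap U$, as required.

It remains to exclude the case $T\ne\emptyset$, which we assume from now on. Let $Z=\{z\in M_k:N(z)=N(u)\}$. Maximality and Lemma 2.2(b) give the implication

$$\tilde g\in U,\ \ \Pi(\tilde g)=\{u\},\ \ g_n\to\tilde g,\ \ z_n\in\Pi(g_n)\quad\Longrightarrow\quad z_n\to u,\ \ z_n\in Z\text{ for large }n. \tag{12}$$

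*Step 2: First order conditions.* For $f\in H^s$, define $f^\sharp\in H$ by $(f^\sharp,z)=\langle z,f\rangle$. This is an isomorphism from $H^s$ onto $H$. Write $g=u+f^\sharp$. For $t\in T$, let $P_t$ be the Taylor polynomial of $f$ at $t$ formed by the terms of degree less than $s-d/2$.

Represent $u$, with total cost at most $k$, by its part in $V_S$ and by nonzero blocks at the points of $T$. Let $E_t$ be the set of types of the blocks at $t$. Variation of the part in $V_S$ in (11) shows that $f$ annihilates $V_S$. We claim that also

$$\partial^{m\tau}P_t\equiv0\quad\text{for }\tau\in E_t. \tag{13}$$

Variation of the coefficient $a$ of a block gives $\partial^{m\tau}f(t)=0$. The polynomial in (13) is constant unless $|\tau|=1$ and $m+1<s-d/2$, in which case it is affine. In that case, $\nabla\partial^{m\tau}f(t)=0$ follows by varying the coefficients $a_i'$ of a block of cost 2, or the location of a block of cost 1. This proves (13).

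By (13), $P_t$ is annihilated by all wavelets with type in $E_t$, and $\partial^\alpha P_t\equiv0$ for $\alpha\in I_t$. Let $\mathcal F$ be the closed affine space of functions in $H^s$ which annihilate $V_S$ and have the Taylor polynomial $P_t$ at each $t\in T$.

*Step 3: An expansion along $Z$.* For $t\in T$, let $l_t\in\{m,m+1\}$ be the largest order occurring in $I_t$, and put

$$Q_t(\xi)=\sum_{\alpha\in I_t,\ |\alpha|=l_t}a_{t,\alpha}\xi^\alpha,\qquad\nu_t=s-l_t-d/2\in\,]0,2].$$

We abbreviate $\varrho_{\nu_t}$ by $\varrho_t$. We claim that, if $z_n\to u$ in $Z$ and $\{f_n\}$ converges in $\mathcal F$, then in the notation of (6)

$$\langle z_n-u,f_n\rangle=\sum_{t\in T}Q_t(\partial)f_n(t+y_{n,t})+o(\|z_n-u\|^2). \tag{14}$$

The right side of (6) is a $C^1$ function of its finitely many parameters, with values in $H^{-s-1}$. Its derivative at the parameters of $u$ is injective. Indeed, a displacement $\dot y$ of $t$ contributes a term of order $l_t+1$ with symbol $(\dot y\cdot\xi)Q_t(\xi)$, which no change of the coefficients can cancel. Hence the parameters of $z_n$ differ from those of $u$ by $O(\|z_n-u\|)$.

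The terms of order less than $l_t$ are Lipschitz functions of their location, with values in $H$. Multiplying $z_n-u$ by a cutoff function at $t$ and applying (7) to the terms of order $l_t$, we obtain

$$|a_{n,t,\alpha}-a_{t,\alpha}|+|y_{n,t}|+\varrho_t(y_{n,t})\le C\|z_n-u\|. \tag{15}$$

Fix $t$, and set $F_n=\zeta(\cdot-t)(f_n-P_t)$, with $\zeta$ as in the proof of Lemma 2.3. Let $F$ be the limit of $F_n$ in $H^s$. By (7),

$$|\partial^\alpha F_n(t+y)|=|\langle\delta^\alpha_{t+y}-\delta^\alpha_t,F_n\rangle|\le C|F_n|_{H^s}\,\varrho_t(y)\quad\text{for all }|\alpha|=l_t. \tag{16}$$

Every element of $H$ supported at $t$ annihilates $F$. By the Hahn–Banach theorem, $F$ can be approximated in $H^s$ by functions $F'$ vanishing near $t$. Applying the estimate in (16) to $F_n-F'$, we find

$$\partial^\alpha F_n(t+y_{n,t})=o\big(\varrho_t(y_{n,t})\big)\quad\text{for }|\alpha|=l_t.$$

If $\alpha\in I_t$ and $|\alpha|<l_t$, then $|\alpha|=l_t-1$ and $\nu_t\le1$. The mean value theorem and (16) then give

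$$\partial^\alpha F_n(t+y_{n,t})=O\big(|y_{n,t}|\,\varrho_t(y_{n,t})\big)=o\big(\varrho_t(y_{n,t})^2\big).$$

Near $t$ we have $\partial^\alpha f_n=\partial^\alpha F_n$ for $\alpha\in I_t$. Moreover,

$$\langle z_n-u,f_n\rangle=\sum_{t\in T}\sum_{\alpha\in I_t}a_{n,t,\alpha}\,\partial^\alpha f_n(t+y_{n,t}).$$

Together with (15), these relations prove (14).

*Step 4: Two perturbations of the datum.* Call $\tilde f\in\mathcal F$ *admissible* if $u+\tilde f^\sharp\in U$ and $\Pi(u+\tilde f^\sharp)=\{u\}$. Suppose that $\{f_n\}\subset\mathcal F$ converges to an admissible function, but that infinitely many $f_n$ are not admissible. Along a subsequence, we can then choose $z_n\in\Pi(u+f_n^\sharp)$ with $z_n\ne u$. By (12), $z_n\to u$ in $Z$, and comparison of $z_n$ with $u$ gives

$$\langle z_n-u,f_n\rangle\ge\frac12\|z_n-u\|^2>0. \tag{17}$$

For the first perturbation, let $\Phi_t$ be the function of Lemma 2.3(a) for $Q_t$. Choose $\tilde\Phi\in H^s$ which equals $\Phi_t(\cdot-t)$ near each $t\in T$ and annihilates $V_S$. The latter is achieved by subtracting a combination of functions as in (4). Then $f_n=f+\tilde\Phi/n$ belongs to $\mathcal F$. Apply (14) to $\{f_n\}$ and to the constant sequence $f$. Since $Q_t(\partial)\Phi_t\le0$, (11) gives

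$$\langle z_n-u,f_n\rangle\le\Big(\frac12-\kappa+o(1)\Big)\|z_n-u\|^2$$

whenever $z_n\to u$ in $Z$. This excludes (17). Thus $f^{1}=f+\tilde\Phi/n$ is admissible for some large $n$.

Translating the part of $u$ at $t$ by a small vector $y$ gives an element $z\in Z$ with $\|z-u\|\le C\varrho_t(y)$. By (11) and (14), $Q_t(\partial)f(t+y)\le C\varrho_t(y)^2$ for small $y$. Lemma 2.3(a) therefore provides $R>0$ such that

$$Q_t(\partial)f^{1}(t+y)<0\quad\text{for }0<|y|\le2R,\ t\in T.$$

We take $R$ so small that the closed balls of radius $2R$ about the points of $T$ are disjoint and miss the supports of the functions in (4).

For the second perturbation, apply Lemma 2.3(b), with $\epsilon=1/n$, to $(f^{1}-P_t)(t+\cdot)$. Extend the approximation errors from the balls of radius $R$, by a bounded extension operator, to functions supported in the balls of radius $2R$. Then correct with the functions in (4). This yields $f_n\to f^{1}$ in $\mathcal F$ such that, for all $t\in T$,

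$$f_n=P_t\ \text{ near }t,\qquad Q_t(\partial)f_n(t+y)\le\frac{|y|^2}{n}\ \text{ for }|y|<R.$$

By (14) and (15), inequality (17) is again impossible. Hence there is an admissible function $f^{2}$ which equals $P_t$ near each $t\in T$.

*Step 5: Contradiction.* Let $r=(f^{2})^\sharp$. As in the proof of Lemma 2.2(a), choose $u_n\in\Sigma_k$ with $u_n\to u$, keeping the part in $V_S$ and approximating the blocks at $t$ by wavelets with types in $E_t$ whose supports shrink to $t$. By (13), $(r,u_n)=0$ for large $n$.

Let $z_n\in\Pi(u_n+r)$. By (12), $z_n\to u$ in $Z$, so (6) and (13) give $(r,z_n)=0$ for large $n$. Therefore

$$\|r\|^2\ge\|u_n+r-z_n\|^2=\|r\|^2+\|u_n-z_n\|^2.$$

It follows that $z_n=u_n\in L^2$. This is impossible, because $z_n\in Z$ and $T\ne\emptyset$. Part (i) is proved.

(ii) Let $v$ be any finite combination of basis functions, with $k$ nonzero coefficients and index set $S$. Such elements are dense in $H$. Put

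$$\gamma(t)=\delta_t^{me_1},\qquad u=v+a\gamma(0),\qquad a>0.$$

By assumption, $\gamma\in C^q(\mathbb R^d;H)$. By (3), $D_{k+1}(u)=0$.

Lemma 2.1 shows that a sequence of sums of bounded length which converges to $u$ must eventually use all indices in $S$, together with a wavelet whose support shrinks to $0$. Hence $D_k(u)>0$, and every $z\in\Sigma_{k+1}$ sufficiently close to $u$ has the form

$$z=v'+a'\gamma_\lambda,\qquad v'\in V_S,$$

where $v'\to v$ and the support of $\gamma_\lambda$ shrinks to $0$ as $z\to u$. Testing $a'\gamma_\lambda$ with $y_1^m$ shows that $\lambda=(e_1,j,p)$ and $a'\to a$.

Set $h=2^{-j}$, $t=h(p+\bar y)$, and $z^*=v'+a'\gamma(t)$. Then $z^*\in\overline{\Sigma_{k+1}}$. Taylor's formula in (3) and the definition of $q$ give

$$z-z^*=a'h^q\big(w+o(1)\big)\quad\text{as }z\to u,\qquad w=\sum_{|\alpha|=q}\frac{\mu_\alpha}{\alpha!}\,\partial^\alpha\gamma(0). \tag{18}$$

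The distribution $w$ has order $m+q\ge m+2$. We can therefore choose $r\in H$ orthogonal to $V_S$, to $\gamma(0)$ and to all $\partial_i\gamma(0)$, with $(r,w)=-1$.

The map $(v',a',t)\mapsto z^*$ has an injective derivative at $(v,a,0)$. Thus $|t|\le C\|z^*-u\|\le C(\|z-u\|+h^q)$. By the choice of $r$, we have $(r,z^*-u)\le C|t|^2$. For $z$ close to $u$, it follows that

$$(r,z-u)\le C\|z-u\|^2+Ch^{2q}-\frac a2h^q\le C\|z-u\|^2.$$

After increasing $C$, the bound $(r,z-u)\le C\|z-u\|^2$ holds for all $z\in\Sigma_{k+1}$, by the Cauchy–Schwarz inequality. Let $g_0=u+\epsilon r$ with $0<\epsilon<1/(4C)$. Then

$$\|g_0-z\|^2\ge\|g_0-u\|^2+\frac12\|z-u\|^2\quad\text{for all }z\in\Sigma_{k+1}. \tag{19}$$

We claim that no $g$ in some neighborhood of $g_0$ has a nearest point in $\Sigma_{k+1}$. Otherwise, there are $g_n\to g_0$ with nearest points $z_n$. Since $\|g_n-z_n\|\le\|g_n-u\|$, (19) implies $z_n\to u$. Thus $g_n-z_n^*\to\epsilon r$, and (18) gives

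$$\|g_n-z_n\|^2-\|g_n-z_n^*\|^2\ge-2(g_n-z_n^*,z_n-z_n^*)=2a_n'h_n^q\big(\epsilon+o(1)\big)>0$$

for large $n$. This is a contradiction, because $z_n^*\in\overline{\Sigma_{k+1}}$.

Now choose $\beta\in\,]0,\beta_0[$ with $(k+1)\beta<\frac12D_k(u)^2$. For all $g$ close to $u$,

$$\frac12D_{k+1}(g)^2+(k+1)\beta<\min\Big\{\frac12D_k(g)^2,\ (k+2)\beta\Big\},$$

so that $k+1$ is the only minimizing index in (2). If $\epsilon$ is small, (P) with this $\beta$ therefore has no solution for any $g$ in a neighborhood of $g_0$. Since $a$ and $\epsilon$ can be arbitrarily small, the union of these neighborhoods over all $v$, $a$ and $\epsilon$ is open and dense.

Finally, solvability is unchanged under $(g,\beta)\mapsto(cg,c^2\beta)$ with $c>0$. This gives the assertion for every fixed $\beta$. □

**Corollary 2.1** *Let $\psi$ be a Daubechies wavelet with $m\ge1$ vanishing moments, the Haar wavelet included, and let $K$ satisfy (1). The following statements are equivalent:*

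(a) $s\le m+d/2+2$;

(b) *$\mathcal E$ is residual in $Y$;*

(c) *$\mathcal E$ is dense in some ball of $Y$;*

(d) *for some $\beta>0$, (P) is solvable for a dense set of data.*

*Proof* By Theorem 2.1, it suffices to show that $q=2$. Let $m_0$ be the low-pass filter; see [12, Chap. 6]. The cosine polynomial $|m_0(\xi+\pi)|^2$ has degree $2m-1$ and vanishes at $0$. Its derivative has zeros of order $2m-1$ at $0$ and $\pi$. It is therefore a multiple of $\int_0^\xi\sin^{2m-1}y\,dy$.

Normalize the Fourier transform so that $\hat\varphi(0)=\hat\theta(0)=1$. From $|\hat\psi(2\xi)|=|m_0(\xi+\pi)|\,|\hat\varphi(\xi)|$ and $|\hat\varphi|\le1$, we obtain

$$|\hat\theta(2\xi)|^2=|\hat\varphi(\xi)|^2\,\frac{2m}{\xi^{2m}}\int_0^\xi\sin^{2m-1}y\,dy\le1-c\,\xi^2$$

for small $\xi$, with $c>0$. On the other hand, $|\hat\theta(\xi)|^2=1-\mu_{2e_1}\xi^2+O(\xi^4)$. Hence $\mu_{2e_1}>0$. □

**Remark 2.1** (a) For $s\le m+d/2$ there are no blocks, and Lemma 2.2(a) already gives $\mathcal E=Y$. For $s>m+d/2$, the elements $u=v+a\gamma(0)$ from the proof of (ii) still satisfy $D_k(u)>0=D_{k+1}(u)$, and they do not belong to $L^2$. For these data, (P) has no solution if $\beta$ is small. Thus, in the range $m+d/2<s\le m+d/2+2$, the set $\mathcal E$ is residual although its complement is dense.

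(b) In case (ii), intersecting the open dense sets for $\beta_0=1/n$ shows that, for generic $b$, (P) has no solution along a sequence $\beta_n\to0$. The failure thus occurs among the small parameters which matter in regularization.

(c) The proof also covers a constraint in place of the penalty. For Daubechies wavelets and each $k\ge1$, the minimum of $|Ax-b|_Y$ subject to $|x|_0\le k$ is attained for a dense set of $b$ iff $s\le m+d/2+2$.

**Example 2.1** (Deconvolution) Let $Y=L^2(\mathbb R^d)$, and let $K$ be a real convolution operator whose multiplier has modulus comparable to $(1+|\xi|)^{-s}$. Then (1) follows from Plancherel's theorem. For instance, a cascade of $n$ first order filters on the line is given by $K=(1+\frac{d}{dy})^{-n}$, and $s=n$. With Daubechies wavelets, $\mathcal E$ is residual if $n\le m+2$, and nowhere dense if $n\ge m+3$.

**Example 2.2** (Beam and plate on an elastic foundation) Consider the problem of matching a deflection $b\in L^2(\mathbb R^d)$ by means of a load with few Haar coefficients:

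$$\min\ \frac12\int_{\mathbb R^d}|w-b|^2\,dy+\beta|x|_0\quad\text{subject to}\quad\Delta^2w+w=\sum_\lambda x_\lambda\psi_\lambda,\quad w\in H^4(\mathbb R^d).$$

Here $s=4$ and $m=1$, so the threshold is $3+d/2$. The plate, $d=2$, lies exactly at the threshold, and for generic $b$ an optimal load exists for every $\beta$. The beam, $d=1$, lies beyond it. For each $\beta$ there is then a ball of targets in $L^2(\mathbb R)$ none of which admits an optimal load. Replacing the Haar wavelet by the Daubechies wavelet with $m=2$ restores generic existence for the beam.

## 3 Conclusions

For operators satisfying (1) and Daubechies bases, the $\ell^0$ existence result of [1] extends to generic data up to the smoothing order $m+d/2+2$. Beyond this order, it does not extend even to a dense set of data. For wavelets with $q>2$, Theorem 2.1 leaves the range $m+d/2+2<s\le m+d/2+q$ undecided. Bounded domains, where wavelets may concentrate at the boundary, and infinitely smoothing operators are not covered. It would also be of interest to determine the probability of existence for random data, which Baire category does not decide.

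## References

1. Ito, K., Kunisch, K.: A note on the existence of nonsmooth nonconvex optimization problems. J. Optim. Theory Appl. **163**, 697–706 (2014)
2. Baiocchi, C., Buttazzo, G., Gastaldi, F., Tomarelli, F.: General existence theorems for unilateral problems in continuum mechanics. Arch. Ration. Mech. Anal. **100**, 149–189 (1988)
3. Lorenz, D.A.: Convergence rates and source conditions for Tikhonov regularization with sparsity constraints. J. Inverse Ill-Posed Probl. **16**, 463–478 (2008)
4. Grasmair, M.: Well-posedness classes for sparse regularisation. NRN Report No. 107, National Research Network S92 Industrial Geometry (2010)
5. Plato, R., Hofmann, B.: Sparse variational regularization with oversmoothing penalty term in the scale of sequence spaces. arXiv:2510.16821 (2025)
6. Wang, W., Lu, S., Hofmann, B., Cheng, J.: Tikhonov regularization with $\ell^0$-term complementing a convex penalty: $\ell^1$-convergence under sparsity constraints. arXiv:1810.08775 (2018)
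7. Miller, P., Hohage, T.: Maximal spaces for approximation rates in $\ell^1$-regularization. arXiv:2005.14674 (2020)
8. Stechkin, S.B.: Approximation properties of sets in normed linear spaces. Rev. Math. Pures Appl. **8**, 5–18 (1963)
9. Wojtaszczyk, P.: Existence of best $m$-term approximation. Funct. Approx. Comment. Math. **30**, 127–133 (2002)
10. de Silva, V., Lim, L.-H.: Tensor rank and the ill-posedness of the best low-rank approximation problem. SIAM J. Matrix Anal. Appl. **30**, 1084–1127 (2008)
11. Jaffard, S.: Analysis of the lack of compactness in the critical Sobolev embeddings. J. Funct. Anal. **161**, 384–396 (1999)
12. Daubechies, I.: Ten Lectures on Wavelets. SIAM, Philadelphia (1992)
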